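# Dynamic Programming Expansions for the Traveling Salesman Problem: k-Exchanges and a Sharp Growth Rate for Restrictions and Concatenation Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ergun and Orlin enlarge a neighborhood for the traveling salesman problem by running the Held–Karp dynamic program on the states that its tours visit. They proved that this expansion turns the 2-exchange neighborhood into a dynasearch neighborhood, which has $2^{n-2}$ tours and is searchable in $O(n^3)$ time. We strengthen their theorem in two ways. First, for every fixed $k\ge2$ we characterize the expansion of the $k$-exchange neighborhood, count its tours exactly, and search it in $O(n^{2\lfloor k/2\rfloor+1})$ time. Second, we determine the growth rate of the largest expansion. If $m\to\infty$ and $\ln m=o(n)$, then the largest expansion of $m$ tours has $((\kappa+o(1))\ln m)^n$ tours, where
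$$\kappa=\exp\Big(-1-\int_0^1\ln H(p)\,dp\Big)\approx0.843$$
and $H$ is the binary entropy function in natural units. Every constant below $\kappa$ is reached by an explicit neighborhood searchable in $O(nm)$ time. The same formula gives the largest neighborhood obtainable from $nm$ Held–Karp states, and the largest generated by a recursion with $nm$ rules that each concatenate two paths.

**Subject classifications:**

Traveling Salesman: Exponential neighborhoods and their size.

Dynamic Programming: Restrictions, expansions, and recursions.

## Section 1. Introduction

A local search algorithm for the traveling salesman problem (TSP) repeatedly replaces its tour by a better one from a prescribed neighborhood. Dynamic programming can make this step efficient even when the neighborhood has exponentially many tours. Ahuja et al. (2002) and Deĭneko and Woeginger (2000) survey such neighborhoods.

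Ergun and Orlin (2003) organized many of these constructions under two methodologies. One defines a neighborhood by a recursion that concatenates paths. The other keeps only some states of the dynamic program of Held and Karp (1962). Keeping the states used by a given neighborhood yields its *dynamic programming expansion*. Their Theorem 9 identifies the expansion of the 2-exchange neighborhood as the weak 2-exchange dynasearch neighborhood, a relative of the neighborhood of Potts and van de Velde (1995). They left open whether expansion reaches beyond examples of the dynasearch type.

We determine what expansion does to $k$-exchanges, and how many tours either methodology can produce. The contributions are these.

1. For fixed $k\ge2$ we describe the expansion of the $k$-exchange neighborhood, give its exact size, and search it in $O(n^{2\lfloor k/2\rfloor+1})$ time (Theorem 1). The case $k=2$ is the theorem of Ergun and Orlin. For $k=3$, the same $O(n^3)$ time covers $\Theta((2+\sqrt2)^n)$ tours, including every 3-exchange.

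2. For $m\to\infty$ with $\ln m=o(n)$, and fixed $0<\varepsilon<\kappa$, we construct at most $m$ tours whose expansion has at least $((\kappa-\varepsilon)\ln m)^n$ tours and is searchable in $O(nm)$ time (Theorem 2). Thus, for large $n$, a neighborhood no larger than the 2-exchange neighborhood can expand to $((2\kappa-\varepsilon)\ln n)^n$ tours, still searchable in $O(n^3)$ time.

3. In the same range of $m$, no concatenation recursion with $nm$ rules generates more than $((\kappa+o(1))\ln m)^n$ tours (Theorem 3). Expansions, restrictions, and concatenation recursions therefore have the same optimal growth rate (Theorem 4).

Growth of order $(\Theta(\log m))^n$ was already known to be attainable. The neighborhood of Balas and Simonetti (2001) with parameter $K$ has $O(nK2^K)$ states. Its standard size estimate, about $(K/e)^n$, corresponds to the constant $1/(e\ln2)\approx0.531$ in place of $\kappa$. Bompadre and Orlin (2005) developed the recursive methodology further in the language of grammars.

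The closest earlier work concerns maximal chains in set systems. Johnson, Leader, and Russell (2015) asked how many such chains a system of a given size can contain. Ameli, Nederlof, and Wang (2026) and Dallant and Kozma (2026) connected this question to the Held–Karp dynamic program. Andoni et al. (2026) characterized the answer for systems of exponential size by an entropy optimization problem, and noted that a closed form for the optimal curve is not available. Repeating the systems of their Theorem 1.3 on consecutive blocks of cities gives restrictions with a constant of about $0.836$.

Our numerical gain over that value is small. What we add is the exact constant in the subexponential range, its attainment by expansions, and its optimality among recursions. The last point needs a different argument, because a small recursion can generate tours with exponentially many initial sets, as pyramidal tours show. Two devices in our proofs also appear in Andoni et al.: prescribing how many cities of each group occur in each period (their Proposition 3.2), and applying the entropy chain rule one city at a time (their Lemma 3.1).

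The upper bound concerns concatenation recursions only. Neighborhoods searched by matching can have more than $\lfloor n/2\rfloor!$ tours (see Gutin 1999). We also make no claim about the quality of local optima.

Section 2 fixes notation, and Section 3 treats $k$-exchanges. Section 4 gives the construction, Section 5 proves the upper bound, and Section 6 concludes.

## Section 2. Definitions and Background

### Tours, States, and Expansions

The cities are $1,\dots,n$, and a *tour* is a sequence containing each city once. Costs are arbitrary and may be asymmetric. Arithmetic operations and array accesses take unit time. Neighborhoods are described for the current tour $\langle1,\dots,n\rangle$, and other current tours are handled by relabeling. We write $[i,j]=\{i,\dots,j\}$ and use $\star$ for concatenation.

A tour beginning with city 1 *passes through the state* $(S,j)$ if one of its initial subsequences has city set $S$ and ends at $j$. We call $S$ an *initial set* of the tour. For a set $V$ of states, the *restriction* $N[V]$ consists of the tours that begin with city 1 and pass only through states in $V$.

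To search $N[V]$, join $(S,j)$ to $(S\cup\{j'\},j')$ by an arc of cost $c(j,j')$ whenever $j'\notin S$ and both states lie in $V$. Join each state $([1,n],j)$ of $V$ to a sink at cost $c(j,1)$. A shortest path from $(\{1\},1)$ to the sink of this acyclic *state space graph* gives a best tour of $N[V]$.

For a set $N$ of tours beginning with city 1, let $V[N]$ be the set of states through which they pass. The *expansion* of $N$ is
$$\mathcal E(N)=N[V[N]].$$
Clearly $N\subseteq\mathcal E(N)$ and $|V[N]|\le n|N|$.

### Concatenation Recursions

A *rule* is an unordered pair $\{A,B\}$ of disjoint nonempty sets of cities. A *concatenation recursion*, or simply a *recursion*, is a set $\mathcal R$ of rules.

**The Neighborhood $N(\mathcal R)$.**

1. Every single city is a generated sequence.
2. If $\alpha$ and $\beta$ are generated and their city sets form a rule, then $\alpha\star\beta$ and $\beta\star\alpha$ are generated.
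3. $N(\mathcal R)$ is the set of generated tours.

By induction, the generated sequences are closed under reversal. So if a dynamic program builds paths from single cities by joining two paths at a time, in any orientation, then all its tours lie in some $N(\mathcal R)$ with at most one rule per transition. The pyramidal tours need $n-1$ rules, and the twisted sequences need $O(n^3)$. Taking the rule $\{S\setminus\{j\},\{j\}\}$ for each $(S,j)\in V$ with $|S|\ge2$ gives the following.

**Proposition 1.** Every restriction $N[V]$ is contained in $N(\mathcal R)$ for a recursion with at most $|V|$ rules.

### Entropy

Logarithms are natural, and $0\ln0=0$. We write $H$ for the entropy of a probability vector or of a random variable, and abbreviate $H(p,1-p)$ to $H(p)$. Put
$$\Phi(x)=\int_0^x\ln H(p)\,dp,\qquad \kappa=e^{-1-\Phi(1)}.$$
Then $\Phi(1-x)=\Phi(1)-\Phi(x)$. Since $H(p)\le\ln2$, we have $\kappa\ge1/(e\ln2)>1/2$. The value $\kappa\approx0.843$ comes from numerical integration and is not used in any proof.

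## Section 3. The Expansion of the k-Exchange Neighborhood

Append to each tour beginning with city 1 a final symbol $n+1$, which stands for the return to city 1. A *break* is a pair of successive entries whose difference is not $\pm1$. The *$k$-exchange neighborhood* $N_k$ consists of the tours with at most $k$ breaks. Equivalently, one cuts at most $k$ edges of the current tour, and then reorders and possibly reverses the inner pieces.

Let $1\in S\subseteq[1,n]$. The *runs* of $S$ are its maximal intervals, and its *gaps* are the maximal intervals of $[1,n+1]\setminus S$. Both are ordered from left to right. If there are $h+1$ runs, then there are $h+1$ gaps, and we call $h$ the *height* of $S$.

**Lemma 1.** Let $(S,j)$ be a state with $j\ne1$, and let $S$ have height $h$. The fewest breaks in a tour passing through $(S,j)$ is

- $2h+2$, if $j-1\in S$ and $j+1\in S$;
- $2h+1$, if $h\ge1$, $j-1\in S$, and $j$ is the largest city of the first or the last run;
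- $2h$, otherwise.

**Proof.** The part of the tour up to $j$ and the part from $j$ onward can be chosen independently.

The first part visits $h+1$ runs, so it has at least $h$ breaks. Equality requires each run to be traversed in one monotone piece, beginning with the first run. For $h=0$ this is possible exactly when $j=\max S$. For $h\ge1$ it is possible exactly when $j$ is an end of a run other than the first. In all other cases $h+1$ breaks suffice: split the run $[x,y]$ containing $j$ into $[x,j-1]$ and $[j,y]$, and traverse the latter last, in decreasing order.

The second part visits $h+1$ gaps. It has at least $h$ breaks, and $h+1$ always suffice. To have only $h$, the step leaving $j$ must not be a break, and each gap must be traversed in one piece, with the last gap last. For $h=0$ this is possible exactly when $j=\max S$. For $h\ge1$ it is possible exactly when $j$ is adjacent to a gap other than the last.

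Adding the two minima gives the stated values. ♦

Let $k\ge2$ and $r=\lfloor k/2\rfloor$. Let $J_k$ be the symmetric tridiagonal matrix indexed by $0,\dots,r$ with
$$J_k(h-1,h)=h,\qquad J_k(h,h)=2h+1,$$
except that $J_k(r,r)=2r-1$ when $k$ is even.

**Theorem 1.** Fix $k\ge2$. A tour beginning with city 1 belongs to $\mathcal E(N_k)$ if and only if

1. all its initial sets have height at most $r$, and
2. when $k$ is even, no step between two initial sets of height $r$ extends the first or the last run to the right.

The number of such tours is $(J_k^{\,n-1})(0,0)$. A best one can be found in $O(n^{2r+1})$ time.

**Proof.** Conditions 1 and 2 are necessary by Lemma 1. Conversely, suppose they hold, and consider a state $(S,j)$ of the tour with $j\neq1$ and height $h$. In the first case of Lemma 1, the preceding initial set has height $h+1$, so $2h+2\le2r\le k$. In the second case, $2h+1\le k$ unless $k$ is even and $h=r$, which condition 2 excludes. In the third case, $2h\le k$. Thus every state of the tour lies in $V[N_k]$.

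To count the tours we use the encoding of permutations due to Françon and Viennot (1979); see also Flajolet (1980). After each step, read $[1,n+1]$ from left to right. Write the time of visit for each visited city, and one blank $\square$ for each gap. The initial word is $1\,\square$. Step $\tau$ replaces one blank by
$$\tau,\qquad \tau\,\square,\qquad \square\,\tau,\qquad\text{or}\qquad \square\,\tau\,\square.$$
The last blank contains $n+1$, so it admits only the second and fourth replacements. Conversely, any $n-1$ such replacements that leave one blank produce a word listing the visit times of a unique tour, and that tour has the given history.

At height $h$ there are thus $h+1$ ways to go up, $h$ ways to go down, and $2h+1$ ways to stay level. Condition 2 removes two level steps at height $r$. The transfer matrix is therefore $J_k$.

For the search, represent a set by the ends of its runs, and use these and the last city as array indices. There are $O(n^{2h+1})$ sets of height $h$. At height $r$, the last city is an end of a run and the next city is adjacent to a run, so each set accounts for $O(1)$ states and arcs. Each of the $O(n^{2r-1})$ sets of smaller height accounts for $O(n^2)$ states and arcs. The state space graph can therefore be built and searched in $O(n^{2r+1})$ time. ♦

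For $k=2$, a second run can only grow leftward until it meets the first. The tours are then exactly those obtained by reversing disjoint intervals of $[2,n]$, which recovers Theorem 9 of Ergun and Orlin. For $n\ge2$ the first two counts are
$$|\mathcal E(N_2)|=2^{n-2},\qquad |\mathcal E(N_3)|=\tfrac12\big((2+\sqrt2)^{n-2}+(2-\sqrt2)^{n-2}\big).$$
In general the size is $\Theta(\rho_k^n)$, where $\rho_k$ is the largest eigenvalue of $J_k$. The row sums give $\rho_k\le2k$. To go beyond simple exponential growth we need a different starting neighborhood.

## Section 4. Expansions of Nearly Maximum Growth

We divide the cities into groups and visit each group gradually over several periods. A group contributes the most states when about half of it has been visited, so it should pass through that stage quickly. The next lemma lets it advance at a speed proportional to $H(p)$ when a fraction $p$ has been visited.

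For a partition $0=p_0<\dots<p_d=1$, put
$$\Delta_s=p_s-p_{s-1},\qquad \Delta=(\Delta_1,\dots,\Delta_d),\qquad \Gamma=\sum_{s=1}^d\ \max_{p_{s-1}\le p\le p_s}H(p).$$

**Lemma 2.** For every $\delta>0$ there is a partition with rational points such that $e^{H(\Delta)-1}/\Gamma>\kappa-\delta$.

**Proof.** Let $\zeta>0$, $w(p)=H(p)+\zeta$, and $Z=\int_0^1dp/w(p)$. Choose the points so that the integral of $1/w$ over each part is $Z/d$. By the mean value theorem, $\Delta_s=(Z/d)\,w(\xi_s)$ for some $\xi_s$ in the $s$-th part.

The mesh tends to zero as $d\to\infty$. For large $d$, uniform continuity shows that the maximum of $H$ on each part is at most $w(\xi_s)$, and so $\Gamma\le d/Z$. Also
$$H(\Delta)=\ln(d/Z)-\sum_s\Delta_s\ln w(\xi_s).$$
Hence $e^{H(\Delta)-1}/\Gamma\ge\exp(-1-\sum_s\Delta_s\ln w(\xi_s))$. As $d\to\infty$ the right side tends to $\exp(-1-\int_0^1\ln w)$, which tends to $\kappa$ as $\zeta\to0$. Finally, the ratio is continuous in the points, so they may be taken rational. ♦

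Fix such a partition, and let $g$ be a positive integer for which every $p_sg$ is an integer. For all integers $i$ and $t$, define the *group* $B_i=[ig+1,(i+1)g]$ and the *window* $W_t=B_{t-d}\cup\dots\cup B_{t-1}$. A *pattern at $t$* is a set $P\subseteq W_t$ with
$$p_{s-1}g\le|P\cap B_{t-s}|\le p_sg\qquad(s=1,\dots,d).$$

**The Periodic Neighborhood $N_{\rm per}$.** It contains the current tour. For each $t\in[1,d]$, each pattern $P$ at $t$, and each $j\in P$, it also contains the following tour.

1. Order $W_t$ by listing $P\setminus\{j\}$ increasingly, then $j$, then $W_t\setminus P$ increasingly.
2. Translate this order to every window $W_{t+id}$, $i\in\mathbb Z$, and list these windows from left to right.
3. Keep the integers in $[2,n]$, and put city 1 in front.

**Theorem 2.** Fix $0<\varepsilon<\kappa$, and let $m=m(n)$ satisfy $m\to\infty$ and $\ln m=o(n)$. The partition and $g$ can be chosen so that, for large $n$,
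$$|N_{\rm per}|\le m\qquad\text{and}\qquad|\mathcal E(N_{\rm per})|\ge((\kappa-\varepsilon)\ln m)^n,$$
and a best tour of $\mathcal E(N_{\rm per})$ can be found in $O(nm)$ time.

**Proof.** Fix a small $\delta>0$ and a partition from Lemma 2. Let $g$ be the largest admissible integer with $g\Gamma\le(1-\delta)\ln m$. Then $g\sim(1-\delta)\ln m/\Gamma$, so $g\to\infty$ and $g=o(n)$.

*Size of $N_{\rm per}$.* Since $\binom ga\le e^{gH(a/g)}$, there are at most $(g+1)^de^{g\Gamma}$ patterns at each $t$. Thus $|N_{\rm per}|\le1+d^2g(g+1)^dm^{1-\delta}$. For large $n$ it follows that $(dg)^2|N_{\rm per}|\le m$.

*Search time.* Each tour of $N_{\rm per}$ permutes cities within consecutive intervals of length at most $dg$. Its state with $|S|=\ell$ therefore satisfies $[1,\ell-dg]\subseteq S\subseteq[1,\ell+dg]$ and $|j-\ell|\le dg$. Given $\ell$, this state has a code of $O(dg)$ bits, computable in $O(dg)$ time from the description of the tour. Store the codes for each $\ell$ in a trie. A state has $O(dg)$ possible successors, and each can be looked up in $O(dg)$ time. The total is $O(n(dg)^2|N_{\rm per}|)=O(nm)$.

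*Tours in the expansion.* Give each integer a *delay* in $[1,d]$, so that exactly $\Delta_sg$ members of each group have delay $s$. A member of $B_i$ with delay $s$ has *date* $i+s$. Consider any tour that begins with city 1 and visits the other cities in nondecreasing order of date. We claim that it lies in $\mathcal E(N_{\rm per})$.

Let $(S,j)$ be one of its states with $j\ne1$, and let $t$ be the date of $j$. All integers to the left of $W_t$ have date less than $t$, and all those to its right have date greater than $t$. Put
$$P=\{x\in W_t:\ x\text{ has date less than }t\}\cup\{x\in S\setminus\{1\}:\ x\text{ has date }t\}.$$
In $B_{t-s}$, exactly $p_{s-1}g$ integers have date less than $t$, and exactly $p_sg$ have date at most $t$. Hence $P$ is a pattern at $t$, and it contains $j$. Translate $P$ and $j$ by a multiple of $dg$ so that $t\in[1,d]$. The resulting tour of $N_{\rm per}$ passes through $(S,j)$, which proves the claim.

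*Counting these tours.* At least $n/g-3$ groups lie inside $[2,n]$. Let their delays vary, and fix the delays in all other groups. Each varying group has
$$\frac{g!}{\prod_s(\Delta_sg)!}=e^{g(H(\Delta)-o(1))}$$
choices. The number $n_t$ of cities of $[2,n]$ with date $t$ is the same for all choices. A tour therefore determines the dates, and different choices give different tours.

At most $n/g+d$ dates occur. By convexity of $x\ln x$, the number of tours for each choice is
$$\prod_tn_t!\ \ge\ \prod_t(n_t/e)^{n_t}\ \ge\ \Big(\frac{n-1}{e(n/g+d)}\Big)^{n-1}.$$
Since $g=o(n)$, we obtain
$$|\mathcal E(N_{\rm per})|^{1/n}\ge(1-o(1))\,g\,e^{H(\Delta)-1}\ge(1-o(1))(1-\delta)(\kappa-\delta)\ln m.$$
A sufficiently small $\delta$ completes the proof. ♦

## Section 5. An Upper Bound for Recursively Defined Neighborhoods

A tour of $N(\mathcal R)$ has a binary *parse tree*. Its leaves are the cities in tour order, and each internal node applies a rule. The recursion associated with a restriction adds one city at a time. A general recursion can also join two long paths, and such a branching can gain entropy. However, each branching creates one more end of the tree. We show that an end loses more than a branching gains.

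### Three Inequalities

Put $\theta=0.43$ and $c_0=\ln(4/3)/\ln3<0.262$. The next three lemmas govern, in order, attaching a short path, joining two long paths, and an end of the tree. In the first two, $x,y,z\ge0$ and $x+y+z=1$.

**Lemma 3.** If $0<\lambda\le\theta$, then
$$x\ln(e\lambda/x)+\Phi(x+y)-\Phi(y)\le\lambda H(x,y,z).$$

**Proof.** The case $x=0$ is trivial. Write $h=H(x,y,z)$.

Suppose $0<x\le1/2$. We claim that $H(p)\le h$ for $y\le p\le x+y$. If $y>1/2$, the maximum on this interval is $H(y)\le h$. If $z>1/2$, it is $H(z)\le h$. Otherwise $x,y,z\le1/2$, and then $h\ge\ln2$. The left side of the lemma is thus at most $x\ln(e\lambda h/x)$. This is at most $\lambda h$, because $\ln(eu)\le u$.

Suppose $x>1/2$, and put $a=2\lambda\ln2<0.6<e^{-1/2}$. Since $H(p)\le\ln2$, the left side is at most
$$x\ln a+x\ln\frac e{2x}\le x\ln a+\frac12.$$
By concavity of $H$, the right side is at least $\lambda H(x)\ge a(1-x)$. The linear inequality $x\ln a+1/2\le a(1-x)$ holds at $x=1/2$ and at $x=1$, and hence in between. ♦

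**Lemma 4.** $\ \Phi(x+y)-\Phi(x)-\Phi(y)\le c_0H(x,y,z)$.

**Proof.** The left side equals $\Phi(1)-\Phi(x)-\Phi(y)-\Phi(z)$, so we may assume $x\le y\le z$. The function
$$R(p)=\frac{H(p)}{p(1-p)}=\sum_{i\ge0}\frac{p^i+(1-p)^i}{i+1}$$
is convex and symmetric about $1/2$. For $0<p\le x$ we have $p\le y+p\le1-p$, and so $R(y+p)\le R(p)$. Therefore the left side is
$$\int_0^x\ln\frac{H(y+p)}{H(p)}\,dp\le\int_0^x\ln\frac{(y+p)(1-y-p)}{p(1-p)}\,dp=H(x,y,z)+\sum_{p=x,y,z}(1-p)\ln(1-p).$$
Put $\sigma=1-c_0=2\ln(3/2)/\ln3$ and $u(p)=\sigma p\ln p-(1-p)\ln(1-p)$. It remains to show that $u(x)+u(y)+u(z)\ge0$ on the simplex.

At a boundary point $(0,p,1-p)$ the sum is $c_0H(p)\ge0$. At an interior minimum, $u'(x)=u'(y)=u'(z)$. Since $u''(p)=\sigma/p-1/(1-p)$ changes sign once, $u'$ takes each value at most twice, and so two coordinates are equal.

It thus suffices to consider $v(p)=2u(p)+u(1-2p)$ for $0\le p\le1/2$. We have $v(0)=v(1/3)=v'(1/3)=0$ and
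$$v''(p)=\frac{2\big((2-\sigma)p-(1-\sigma)\big)}{p(1-p)(1-2p)}.$$
Let $p^*=(1-\sigma)/(2-\sigma)<1/3$. For $p\ge p^*$, the function $v$ is convex with minimum $v(1/3)=0$. For $p\le p^*$, it is concave and nonnegative at both ends. Hence $v\ge0$. ♦

**Lemma 5.** For $0\le x\le1$, we have $\Phi(x)-x\ln x\le H(x)/3-0.55\,x$.

**Proof.** Assume $x>0$ and put $\ell=\ln(1/x)$. Then $H(x)/x=\ell+s(x)$, where
$$s(x)=1-\sum_{i\ge1}\frac{x^i}{i(i+1)}.$$
The function $s$ is concave and at most $1-x/2$, with $s(0)=1$, $s(1/2)=\ln2$, and $s(1)=0$. By Jensen's inequality,
$$\begin{aligned}\frac{\Phi(x)}x-\ln x&=-\frac23+\int_0^1\ln\frac{H(xp)}{x\,p^{2/3}}\,dp\\&\le-\frac23+\ln\int_0^1p^{1/3}\Big(\ell-\ln p+1-\frac{xp}2\Big)dp\\&=-\frac23+\ln\frac34+\ln\Big(\ell+\frac74-\frac{2x}7\Big).\end{aligned}$$
For any $a>0$ we have $\ln Y\le\ln a-1+Y/a$. Hence
$$\frac{H(x)}{3x}-\frac{\Phi(x)}x+\ln x\ \ge\ U_a(x):=\frac{\ell+s(x)}3+\frac53-\ln\frac{3a}4-\frac{\ell+7/4-2x/7}a.$$
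For $a\le3$ the coefficient of $\ell$ is nonpositive, so $U_a$ is concave in $x$. Direct evaluation gives
$$U_3(0^+)>0.605,\quad U_3(\tfrac12)>0.551,\quad U_{9/5}(\tfrac12)>0.5507,\quad U_{9/5}(1)>0.553.$$
Use $a=3$ for $x\le1/2$ and $a=9/5$ for $x\ge1/2$. ♦

### Recursions on Few Cities

The next bound holds for any number $t$ of cities. We will use it when $t$ is small enough to make its error terms negligible.

**Lemma 6.** Let $\mathcal R$ be a recursion with $M\ge1$ rules on $t\ge2$ cities. Suppose that $1\le b\le\theta\Lambda$ and $\Lambda\ge\ln(2M)+b\ln t$. Then
$$|N(\mathcal R)|\le\big(\kappa\Lambda\,(et)^{18/b}\big)^t.$$

**Proof.** If $t\le\theta\Lambda$, the bound follows from $t!\le t^t$ and $\theta<\kappa$. Assume $t>\theta\Lambda$.

*Step 1: simplifying the parse tree.* Fix a parse tree for each tour, and identify each node with its interval of positions. Call a node *heavy* if it has more than $\theta\Lambda$ positions. The heavy nodes are internal and form a subtree containing the root. A heavy node is a *tip*, a *link*, or a *fork* according as it has zero, one, or two heavy children. There are fewer forks than tips.

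The *bin* of a tip is its whole interval, whose size lies between $\theta\Lambda$ and $2\theta\Lambda$. The *bin* of a link is its interval minus that of its heavy child. Whenever a link has a link as its heavy child and their bins have total size at most $b$, delete the lower link and merge the two bins. Repeat as long as possible.

In the resulting tree the bins partition the positions, and the bin of each link has size at most $\theta\Lambda$. Every fork, and every link whose bin has size greater than $b$, still splits as it did in the parse tree.

There are at most $2t/b$ tips and forks. Each maximal chain of links lies directly above one of them. Two successive bins in a chain have total size greater than $b$, so a chain whose bins have total size $s$ has at most $1+2s/b$ links. Altogether at most $6t/b$ heavy nodes remain.

Call their set of intervals the *shape* of the tour. It determines the simplified tree and the bins. There are at most $t^2$ intervals, and hence at most $t^{12t/b}$ shapes. Fix one that occurs.

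*Step 2: the entropy at a node.* Associate an ordered partition of the positions with each node $v$ of the shape:

- for a fork, its two children and the complement of $v$;
- for a link, its bin, its heavy child, and the complement of $v$;
- for a tip, $v$ and its complement.

Each part is a union of bins. A tour of the given shape turns this into an ordered partition of the cities, and we claim that there are at most $2Mt^b\le e^\Lambda$ possibilities. For a fork, or a link with a bin larger than $b$, the partition is determined by a rule and an order of its two sets. For a tip, it is determined by a rule. For any other link, it is determined by the rule at $v$ and the at most $b$ cities in the bin.

Let $X=(X_1,\dots,X_t)$ be uniformly distributed over the assignments of cities to bins that arise from tours of this shape. Let $\mu_i$ be the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$. For a function $f$ of a distribution $\mu$ on the bins, write
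$$\langle f\rangle=\sum_{i=1}^t\mathbb E\,f(\mu_i).$$
Then $\langle1\rangle=t$ and $\langle H(\mu)\rangle=H(X)$, and $\langle\mu(\beta)\rangle=|\beta|$ for each bin $\beta$.

Let $H_v(\mu)$ be the entropy of the masses that $\mu$ gives to the parts at $v$. Let $Y_i$ be the part containing $X_i$. Since $Y_i$ is a function of $X_i$,
$$\langle H_v\rangle=\sum_iH(Y_i\mid X_1,\dots,X_{i-1})\le\sum_iH(Y_i\mid Y_1,\dots,Y_{i-1})=H(Y_1,\dots,Y_t)\le\Lambda.\tag{1}$$

*Step 3: summing over the tree.* Put $\lambda_\beta=|\beta|/\Lambda$. Define $F_v(\mu)$ as follows:

- for a link whose bin $\beta$ has mass $x$ and whose heavy child has mass $y$, let $F_v=x\ln(e\lambda_\beta/x)+\Phi(x+y)-\Phi(y)$;
- for a fork whose children have masses $x$ and $y$, let $F_v=\Phi(x+y)-\Phi(x)-\Phi(y)$;
- for a tip whose bin $\beta$ has mass $x$, let $F_v=x\ln(e\lambda_\beta/x)+\Phi(x)$.

The terms in $\Phi$ telescope, so
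$$\sum_vF_v(\mu)=H(\mu)+\sum_\beta\mu(\beta)\ln\lambda_\beta+1+\Phi(1).\tag{2}$$
By (1) and Lemma 3, a link has $\langle F_v\rangle\le|\beta|$. By (1) and Lemma 4, a fork has $\langle F_v\rangle\le0.262\,\Lambda$. By (1) and Lemma 5, a tip has
$$\langle F_v\rangle\le|\beta|+\Lambda\big(\lambda_\beta\ln\lambda_\beta-0.55\lambda_\beta+\tfrac13\big)\le|\beta|-0.266\,\Lambda.$$
For the last inequality, the expression in parentheses is convex in $\lambda_\beta$. Its values at the extremes $0.43$ and $0.86$ are below $-0.266$ and $-0.269$, respectively.

There are more tips than forks, so $\sum_v\langle F_v\rangle\le\sum_\beta|\beta|=t$. Applying $\langle\cdot\rangle$ to (2), and using $1+\Phi(1)=-\ln\kappa$, gives
$$H(X)+\sum_\beta|\beta|\ln\frac{|\beta|}e\le t\ln(\kappa\Lambda).$$

A tour of the given shape is determined by its assignment and by the order within each bin. Since $s!\le es(s/e)^s$, the number of such tours is at most
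$$e^{H(X)}\prod_\beta|\beta|!\le(\kappa\Lambda)^t(et)^{6t/b}.$$
Multiplying by the number of shapes proves the lemma. ♦

### Recursions on Many Cities

**Theorem 3.** Let $m=m(n)$ be an integer with $m\to\infty$ and $\ln m=o(n)$. Every concatenation recursion with at most $nm$ rules on $n$ cities generates at most $((\kappa+o(1))\ln m)^n$ tours. The term $o(1)$ does not depend on the recursion.

**Proof.** Put $L=\ln m$, $D=\lceil L^2\rceil$, and $b=\sqrt L$. We cut each parse tree into small pieces and apply Lemma 6 to each.

Fix a parse tree for each tour, and mark nodes from the bottom up. The *units* of an internal node are its maximal marked proper descendants, together with those of its leaves that lie below no such descendant. Mark a node if it has at least $D$ units, and always mark the root. Every marked node then has between $2$ and $2D$ units. Each marking below the root replaces at least $D$ units by one, so at most $q=\lfloor1+2n/D\rfloor$ nodes are marked.

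Let $\mathcal L$ be the laminar family of city sets of the marked nodes. Each member is the union of the two sets of a rule. The number of possible families is therefore at most
$$\sum_{i\le q}\binom{nm}i\le(enm/q)^q\le(emD)^q=e^{O(L+n/L)}=e^{o(n)}.$$

Fix a family $\mathcal L$ that occurs. It determines the units of each $C\in\mathcal L$ as sets of cities. Let $t_C$ be their number. Then
$$n':=\sum_Ct_C=n+|\mathcal L|-1\le n+q.$$

Let $\mathcal R_C$ consist of the rules $\{A,B\}$ for which both $A$ and $B$ are unions of units of $C$, and put $M_C=|\mathcal R_C|\ge1$. For such a rule, $A\cup B$ contains at least two units of $C$, so $C$ is the smallest member of $\mathcal L$ containing $A\cup B$. The sets $\mathcal R_C$ are thus disjoint, and $\sum_CM_C\le nm$.

Regard $\mathcal R_C$ as a recursion whose cities are the units of $C$. In a tour with family $\mathcal L$, the order of these units is generated by $\mathcal R_C$. These orders, over all $C$, determine the tour. For large $n$, Lemma 6 applies to $\mathcal R_C$ with
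$$\Lambda_C=\ln(2M_C+m)+b\ln(2D)\ge L.$$
Hence the number of tours with family $\mathcal L$ is at most
$$\big(\kappa\,(2eD)^{18/b}\big)^{n'}\prod_C\Lambda_C^{t_C}.$$

The factor $(2eD)^{18/b}$ tends to 1. By the arithmetic–geometric mean inequality, concavity of the logarithm, and $t_C\le2D$,
$$\Big(\prod_C\Lambda_C^{t_C}\Big)^{1/n'}\le\sum_C\frac{t_C}{n'}\Lambda_C\le\ln\big((4D+1)m\big)+b\ln(2D)=(1+o(1))L.$$
Summing over the families gives at most $e^{o(n)}((\kappa+o(1))L)^{n+q}$ tours. Since $q\ln L=o(n)$, the theorem follows. ♦

**Theorem 4.** Let $m=m(n)$ be an integer with $m\to\infty$ and $\ln m=o(n)$. Each of the following equals $((\kappa+o(1))\ln m)^n$:

1. the largest size of the expansion of at most $m$ tours;
2. the largest size of a restriction to at most $nm$ states;
3. the largest number of tours generated by a concatenation recursion with at most $nm$ rules.

**Proof.** The first quantity is at most the second, because $|V[N]|\le n|N|$. The second is at most the third, by Proposition 1. Theorem 2 bounds the first from below for every fixed $\varepsilon$, and Theorem 3 bounds the third from above. ♦

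In particular, for fixed $a>1$, the largest neighborhood obtainable from $n^a$ states or rules has $((\kappa(a-1)+o(1))\ln n)^n$ tours.

## Section 6. Conclusions

We have extended the expansion theorem of Ergun and Orlin in two directions.

1. For every fixed $k\ge2$, the expansion of the $k$-exchange neighborhood is described by the runs of the initial sets of a tour. Its size is an entry of a power of a tridiagonal matrix, and it is searchable in $O(n^{2\lfloor k/2\rfloor+1})$ time.

2. When $m\to\infty$ and $\ln m=o(n)$, the best expansion of $m$ tours has $((\kappa+o(1))\ln m)^n$ members. Recursions describe some neighborhoods that small restrictions cannot contain, such as the pyramidal tours. Yet with $nm$ rules they exceed the best expansion in size by at most a factor $e^{o(n)}$.

Several questions remain. Theorem 4 does not cover bounded $m$, and it does not identify the lower order terms. It also does not cover dynamic programs whose states describe several disjoint paths at once. Finally, it would be useful to test whether the expansions of $N_3$ and $N_{\rm per}$ give better local optima in practice than the dynasearch and Balas–Simonetti neighborhoods.
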